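# A Short Proof of the Limit Formula for the Absolute Neighbour Difference Correlation in Location–Scale Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In this note, we give a short proof of the limit formula for Zhang's heteroscedasticity coefficient $nCor_{|\Delta|}$ in the model $Y=f(\mathbf X)+g(\mathbf X)\Theta$, with $Y$ of finite variance, nonzero noise, and $\Theta$ independent of $\mathbf X$. The population formula reduces to the correlation of two products with a common factor. It holds if the neighbours have the law of $\mathbf X$, or if $f$ and $g$ are almost surely continuous and have uniformly integrable squared increments. The almost sure sample formula is proved for arbitrary Borel $f$ and $g$, and one inequality covers sorted, shortest-path and nearest-neighbour orderings. Examples show that the original population statement needs hypotheses of this kind, that its homoscedastic clause holds in general only in the limit, and that the proposed test can exceed its nominal level.

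## 1 Introduction

Deciding whether the spread of a response changes with its predictors is an old problem in statistics. The tests of Park [10] and White [12] first fit a regression and then inspect its residuals. Differencing neighbouring responses avoids the fit, and Dette and Munk [6] built a test from products of squared differences. Neighbour comparisons also underlie several measures of association [1, 3, 5, 13].

Zhang [14] introduced $nCor_{|\Delta|}$, the correlation between two disjoint absolute neighbour differences. The main theorem of that paper, Theorem 1, gives the limit of the coefficient as the neighbours merge. Its Theorem 2 gives the same limit for a growing sample. Each rests on a preliminary lemma on the mean and variance of the differences, and the four proofs run from page 2 to page 7 of the supplement. We know of no other proof. We could consult only the contents page and the opening of Appendix A of that supplement, so we do not attempt a line-by-line comparison.

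Here, we take the limit before computing any moment. Correlation is continuous in $L^2$, so the four neighbours may be replaced by one point. The regression function then cancels, and the formula can be read off. For samples, a sum of squares does not depend on the order of its terms, which reduces the problem to a bounded Lipschitz model. No result of [14] is used, and no estimate of path length is needed. We assume finite variance and noise $\Theta$ independent of $\mathbf X$ throughout. The population theorem also needs one of two conditions on the neighbours, given in Section 2.2.

The intuition that close neighbours cancel $f$ is Zhang's, and our tools are known. Conditioning on the predictors and applying a concentration inequality follows Chatterjee [3]. The closest argument we know is Majumdar's [8, Lemma 4.4], which combines this with $L^2$ approximation and permutation invariance for bounded functions on the circle. Reversing a segment of a tour is due to Croes [4]. Bounds on long edges by separation or packing appear in [2, 11], and the scarcity of long edges is used for a statistical purpose in [15]. Our contribution is to combine these ideas into a brief, complete proof for $nCor_{|\Delta|}$.

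Sections 2 and 3 state the population and sample theorems. Section 4 gives counterexamples to the parts of the original statements that we have had to amend, and Section 5 concludes. The proofs are in Appendices A to D.

## 2 The population theorem

### 2.1 Heteroscedasticity and the noise model

Let $\mathbf X\in\mathbb R^M$ and

$$Y=f(\mathbf X)+g(\mathbf X)\Theta, \tag{1}$$

where $f$ and $g\ge0$ are Borel functions. We assume that $\Theta$ is independent of $\mathbf X$, and that

$$\mathbb E\Theta=0,\qquad \mathbb E\Theta^2=1,\qquad \mathbb Ef(\mathbf X)^2<\infty,\qquad 0<\mathbb Eg(\mathbf X)^2<\infty.$$

The noise is *homoscedastic* if $g(\mathbf X)$ is almost surely constant, and *heteroscedastic* otherwise. The coordinates of $\mathbf X$ may be dependent. Independence of $\Theta$ and $\mathbf X$ is not spelled out in [14], but it cannot be dropped (Example 4).

Let $\Theta_0,\dots,\Theta_3$ be independent copies of $\Theta$, and put

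$$m=\mathbb E|\Theta_1-\Theta_0|,\qquad 
\rho=\frac{m^2\operatorname{Var}g(\mathbf X)}{2\mathbb Eg(\mathbf X)^2-m^2\big(\mathbb Eg(\mathbf X)\big)^2}. \tag{2}$$

The number $\rho$ is the right-hand side of equation (8) in [14].

### 2.2 The population $nCor_{|\Delta|}$

Let $\mathbf X_0=\mathbf X$, and let $\mathbf X_1,\mathbf X_2,\mathbf X_3$ be its neighbours, the four vectors being jointly independent of $(\Theta_0,\dots,\Theta_3)$. Set $Y_j=f(\mathbf X_j)+g(\mathbf X_j)\Theta_j$. Thus it is the normalized noise that is drawn afresh at each neighbour.

Limits in this section are taken along any sequence of neighbours with $\mathbb E\|\mathbf X_j-\mathbf X_{j-1}\|\to0$ for $j=1,2,3$. We require **either** of the following conditions.

**(a)** For $h=f$ and $h=g$, the function $h$ is almost surely continuous at $\mathbf X$, and the variables $(h(\mathbf X_j)-h(\mathbf X))^2$ are uniformly integrable along the sequence.

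**(b)** Each $\mathbf X_j$ has the law of $\mathbf X$.

Condition (a) covers the continuous and jump functions of [14], provided that the jumps carry no probability and the integrability holds, as it does for bounded functions. Condition (b) is the property emphasized in [14, Section 3.1], and it requires no continuity.

**Lemma 1.** *Under (1) and either (a) or (b), $Y_j\to f(\mathbf X)+g(\mathbf X)\Theta_j$ in $L^2$ for each $j$.*

**Definition 1** ([14]). With $\Delta Y=Y_1-Y_0$ and $\Delta Y''=Y_3-Y_2$,

$$nCor_{|\Delta|}(\mathbf X,Y)=\operatorname{Cor}\big(|\Delta Y|,|\Delta Y''|\big).$$

**Theorem 1.** *Assume (1) and either (a) or (b). Then $|nCor_{|\Delta|}|\le1$ whenever the coefficient is defined. It is defined from some point in the sequence on, and*

$$\lim nCor_{|\Delta|}(\mathbf X,Y)=\rho .$$

*The limit is zero for homoscedastic noise and strictly positive for heteroscedastic noise.*

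See Appendices A and B for the proofs.

**Remark 1.** In the homoscedastic case, [14] asserts that the coefficient is zero without taking a limit. This is true if $g$ is constant and $f(\mathbf X_1)-f(\mathbf X_0)$ is independent of $f(\mathbf X_3)-f(\mathbf X_2)$, because $\Delta Y$ and $\Delta Y''$ are then independent. It is false in general (Example 1).

## 3 The $nCor_{|\Delta|}$ test for a sample

Let $(\mathbf X^{(t)},\Theta^{(t)})$, $t\ge1$, be independent copies of $(\mathbf X,\Theta)$, with responses given by (1). After reordering, denote the first $N$ observations by $(\mathbf x_k,\theta_k,y_k)$, $1\le k\le N$. The dependence on $N$ is suppressed.

### 3.1 Data reordering

We allow all three orderings used in [14]:

- increasing order, when $M=1$;
- an order minimizing the path length $\sum_k\|\mathbf x_{k+1}-\mathbf x_k\|$;
- the nearest-neighbour order, which always moves to a closest unvisited point.

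Starting points and ties are settled measurably from the predictors, possibly with randomization independent of the sample.

**Lemma 2.** *For any law of $\mathbf X$ and any of these orderings, almost surely*

$$\frac1N\sum_{k=1}^{N-1}\min\big(1,\|\mathbf x_{k+1}-\mathbf x_k\|\big)\to0 .$$

### 3.2 The correlation test

**Definition 2** ([14]). For $1\le k\le N-3$, let $A_k=|y_{k+1}-y_k|$ and $B_k=|y_{k+3}-y_{k+2}|$. The sample $nCor_{|\Delta|}$, written $r_N$, is the Pearson correlation of the pairs $(A_k,B_k)$.

**Theorem 2.** *Under (1), and for any of the three orderings, $r_N\to\rho$ almost surely. Consequently, if the noise is heteroscedastic and $0<\alpha<1$, then almost surely the rejection rule of [14],*

$$r_N>\tanh\big(\Phi^{-1}(1-\alpha/2)/\sqrt{N-6}\big), \tag{3}$$

*rejects for all sufficiently large $N$. Here $\Phi$ is the standard normal distribution function.*

See Appendices C and D for the proofs.

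**Remark 2.** (i) The theorem needs no continuity of $f$ or $g$, and no density, moment or support condition on $\mathbf X$ itself. (ii) Equation (14) of [14] writes the limit with sample averages in place of the expectations in (2). These averages converge to those expectations, by the strong law and by (7) below with $F(\mathbf x,\theta)=\theta$. (iii) In [14], $\alpha$ is called the significance level of (3). We do not prove this, because it is false in general, even asymptotically (Example 5).

## 4 Counterexamples

### 4.1 The population statement

In all of these examples $M=1$.

**Example 1 (the homoscedastic value need not be exactly zero).** Let $X$ be uniform on $[0,1]$, $f(x)=x^2$, $g\equiv1$, $\Theta\sim N(0,1)$ and $X_j=X+j\varepsilon$. The function $\psi(c)=\mathbb E|c+\Theta_1-\Theta_0|$ is strictly increasing for $c\ge0$. Given $X$, the two absolute differences are independent, with means $\psi(2\varepsilon X+\varepsilon^2)$ and $\psi(2\varepsilon X+5\varepsilon^2)$. Both means increase strictly with $X$, so the covariance is positive for every $\varepsilon>0$.

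**Example 2 (a jump at an atom).** Let $X$ be uniform on $\{0,1\}$, $f(x)=3\cdot\mathbf 1\{x>0\}$, $g(x)=1+|x|$ and $X_j=X+j\varepsilon$, with $\varepsilon\downarrow0$. The limiting conditional mean of $|\Delta Y|$ is at least $3$ at $X=0$ and equals $2m<3$ at $X=1$. For $|\Delta Y''|$ the values are $m$ and $2m$. The limiting correlation is therefore negative, although the noise is heteroscedastic.

**Example 3 (no uniform integrability).** Let $f(x)=x$, and let $g$ be bounded and continuous with $g(X)$ nonconstant. Let the increments $Z_j=X_j-X_{j-1}$ be independent, equal to $n$ with probability $n^{-3/2}$ and zero otherwise. Then $\mathbb EZ_j\to0$, but $\operatorname{Var}Z_j\sim n^{1/2}$. Since $|\Delta Y|-Z_1$ and $|\Delta Y''|-Z_3$ stay bounded in $L^2$, the coefficient tends to $0$ rather than to $\rho>0$. In particular, continuity of $f$ does not force $\operatorname{Var}(f(X_1)-f(X))\to0$, a step taken in equation (A3) of the supplement to [14].

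**Example 4 (noise whose shape depends on $X$).** Let $X$ be uniform on $\{0,1\}$, $f\equiv0$, $g\equiv1$ and $X_j=X$. Given $X$, draw the $\Theta_j$ independently, as fair signs if $X=0$ and as standard normals if $X=1$. The conditional variance is constant. However, both absolute differences have conditional mean $1$ at $X=0$ and $2/\sqrt\pi$ at $X=1$, so their covariance is positive.

### 4.2 The significance level

**Example 5.** Let $f\equiv0$ and $g\equiv1$, and let $\Theta$ be the standardization of a random sign with mean $b=0.8$. The reordered signs $s_k$ are i.i.d., and $r_N$ is the sample correlation of $a_k$ and $a_{k+2}$, where $a_k=s_ks_{k+1}-b^2$.

The sequence $T_k=a_ka_{k+2}$ is bounded, stationary, centred and 3-dependent, with variance $(1-b^4)^2$. We have $\mathbb ET_1T_3=\mathbb ET_1T_4=0$, since in each product $a_1$ is independent of the remaining factors. Given $s_3$, the products $a_1a_2$ and $a_3a_4$ are independent, each with mean $b(1-b^2)s_3$. Hence $\mathbb ET_1T_2=b^2(1-b^2)^2$.

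For such a sequence, $N^{-1/2}\sum_{k\le N}T_k$ is asymptotically normal with variance $\mathbb ET_1^2+2\sum_{j=2}^4\mathbb ET_1T_j$ [7]. The product of the two sample means in the numerator of $r_N$ is $O_P(1/N)$, and the denominator tends to $1-b^4$. Therefore

$$\sqrt N\,r_N\Rightarrow N(0,\tau^2),\qquad \tau^2=1+\frac{2b^2}{(1+b^2)^2}\approx1.476 .$$

At $\alpha=0.05$, the null rejection probability of (3) tends to $1-\Phi(\Phi^{-1}(0.975)/\tau)\approx0.053$. This exceeds $\alpha$, and is more than twice the one-sided value $\alpha/2$.

## 5 Conclusions

Under (1) with (a) or (b), the main theorem of [14] follows from $L^2$ continuity and one moment computation. Under (1) alone, a packing bound and an approximation argument give the almost sure sample version. The test (3) is thus consistent, but its threshold does not guarantee the nominal level.

## Appendices

We write $\|\cdot\|_2$ for the $L^2$ norm. We use the standard fact that bounded Lipschitz functions are dense in $L^2(\nu)$ for every Borel probability measure $\nu$ on a Euclidean space.

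### A Proof of Lemma 1

Since $\Theta_j$ is independent of $(\mathbf X,\mathbf X_j)$ and has norm one, it suffices to show that $\|h(\mathbf X_j)-h(\mathbf X)\|_2\to0$ for $h=f,g$. Note that $\mathbf X_j\to\mathbf X$ in probability.

Under (a), $h(\mathbf X_j)\to h(\mathbf X)$ in probability, and uniform integrability gives convergence in $L^2$. Under (b), every bounded Lipschitz $\tilde h$ satisfies

$$\|h(\mathbf X_j)-h(\mathbf X)\|_2\le2\|h(\mathbf X)-\tilde h(\mathbf X)\|_2+\|\tilde h(\mathbf X_j)-\tilde h(\mathbf X)\|_2 .$$

The last term tends to zero by bounded convergence, and the preceding term can be made arbitrarily small. ∎

### B Proof of Theorem 1

The bound by one is the Cauchy–Schwarz inequality. Put $G=g(\mathbf X)$. By Lemma 1, in $L^2$,

$$|\Delta Y|\to A=G|\Theta_1-\Theta_0|,\qquad |\Delta Y''|\to B=G|\Theta_3-\Theta_2|, \tag{4}$$

so the variances and the covariance converge. The factors $G$, $|\Theta_1-\Theta_0|$ and $|\Theta_3-\Theta_2|$ are independent, and the last two have mean $m$ and second moment $2$. Hence

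$$\operatorname{Cov}(A,B)=m^2\operatorname{Var}G,\qquad 
\operatorname{Var}A=\operatorname{Var}B=2\mathbb EG^2-m^2(\mathbb EG)^2 . \tag{5}$$

We have $m>0$ because $\Theta$ is not constant. Also $m^2<2$, since otherwise $\Theta_0,\Theta_1,\Theta_2$ would almost surely be three points on a line at mutual distance $\sqrt2$. Thus $\operatorname{Var}A\ge(2-m^2)\mathbb EG^2>0$. The correlation therefore converges to $\operatorname{Cor}(A,B)=\rho$, which is positive if $\operatorname{Var}G>0$ and zero otherwise. ∎

### C Proof of Lemma 2

All three orderings satisfy

$$\|\mathbf x_{i+1}-\mathbf x_i\|\le\|\mathbf x_j-\mathbf x_i\|+\|\mathbf x_{j+1}-\mathbf x_{i+1}\|,\qquad 1\le i<j<N. \tag{6}$$

For the sorted and nearest-neighbour orders, the first term on the right already bounds the left side. In a shortest path, a violation of (6) would let us shorten the path by reversing the segment $\mathbf x_{i+1},\dots,\mathbf x_j$.

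Fix an integer $R\ge1$, and view the $k$th step as the point $(\mathbf x_k,\mathbf x_{k+1})\in\mathbb R^{2M}$. By (6), steps longer than $1/R$ are more than $1/R$ apart in the norm $\|\mathbf u\|+\|\mathbf v\|$. So at most $K$ of them have both ends in the ball of radius $R$, where $K$ depends only on $M$ and $R$. Each observation is an end of at most two steps. Hence

$$\sum_{k=1}^{N-1}\min\big(1,\|\mathbf x_{k+1}-\mathbf x_k\|\big)\le\frac NR+K+2\,\#\{t\le N:\|\mathbf X^{(t)}\|>R\}.$$

After division by $N$, the strong law bounds the upper limit by $1/R+2\mathbb P(\|\mathbf X\|>R)$ almost surely. Let $R\to\infty$. ∎

### D Proof of Theorem 2

Let $n=N-3$, and let $\langle\cdot\rangle$ denote the average over $1\le k\le n$. Consider any Borel $F$ with $\|F\|_2^2:=\mathbb EF(\mathbf X,\Theta)^2<\infty$. Form $A_k$ and $B_k$ from $y_k=F(\mathbf x_k,\theta_k)$, and put

$$A=|F(\mathbf X,\Theta_1)-F(\mathbf X,\Theta_0)|,\qquad B=|F(\mathbf X,\Theta_3)-F(\mathbf X,\Theta_2)| .$$

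We claim that, for each of the five functions $\varphi(a,b)=a,\ b,\ a^2,\ b^2,\ ab$,

$$S_N:=\langle\varphi(A_k,B_k)\rangle\to\mathbb E\varphi(A,B)\quad\text{almost surely}. \tag{7}$$

For $F(\mathbf x,\theta)=f(\mathbf x)+g(\mathbf x)\theta$, the pair $(A,B)$ is that of (4). Thus (7), (5) and $\operatorname{Var}A>0$ give $r_N\to\rho$. The statement about (3) follows because its threshold tends to zero. It remains to prove (7).

**Bounded Lipschitz $F$.** Let $\mathcal G$ be generated by all the predictors and any randomization used in the ordering. Given $\mathcal G$, the variables $\theta_1,\dots,\theta_N$ are independent copies of $\Theta$. Each enters at most four summands of $S_N$, and the summands lie in a fixed interval $[0,C]$.

McDiarmid's inequality [9] states that a function of $N$ independent variables, which changes by at most $c$ when one variable changes, deviates from its mean by more than $t$ with probability at most $2\exp(-2t^2/(Nc^2))$. With $c=4C/n$ this bound is summable in $N$. By Borel–Cantelli, $S_N-\mathbb E[S_N\mid\mathcal G]\to0$ almost surely.

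Now $\mathbb E[S_N\mid\mathcal G]=\langle H(\mathbf x_k,\dots,\mathbf x_{k+3})\rangle$, where

$$H(\mathbf u_0,\dots,\mathbf u_3)=\mathbb E\varphi\big(|F(\mathbf u_1,\Theta_1)-F(\mathbf u_0,\Theta_0)|,\ |F(\mathbf u_3,\Theta_3)-F(\mathbf u_2,\Theta_2)|\big).$$

This function is bounded and Lipschitz, so for some constant $C'$,

$$|H(\mathbf x_k,\dots,\mathbf x_{k+3})-H(\mathbf x_k,\dots,\mathbf x_k)|\le C'\sum_{j=k}^{k+2}\min\big(1,\|\mathbf x_{j+1}-\mathbf x_j\|\big).$$

By Lemma 2 we may replace the average by $\langle H(\mathbf x_k,\dots,\mathbf x_k)\rangle$. Apart from three bounded terms, this is an average over the original sample. By the strong law it tends to $\mathbb EH(\mathbf X,\dots,\mathbf X)=\mathbb E\varphi(A,B)$.

**General $F$.** Choose a bounded Lipschitz $\tilde F$ with $\|F-\tilde F\|_2\le\varepsilon\le1$, and mark its associated quantities with tildes. With $d_k=(F-\tilde F)(\mathbf x_k,\theta_k)$, we have $|A_k-\tilde A_k|\le|d_k|+|d_{k+1}|$. The sum $\sum_{k\le N}d_k^2$ does not depend on the ordering, so the strong law gives, almost surely,

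$$\limsup\big\langle(A_k-\tilde A_k)^2\big\rangle^{1/2}\le2\varepsilon,\qquad\text{and likewise}\qquad\limsup\langle A_k^2\rangle^{1/2}\le2\|F\|_2 .$$

The same bounds hold for $B_k$. By the triangle inequality they also hold for $A$ and $B$, with expectations in place of averages.

By Cauchy–Schwarz, both $\limsup|S_N-\tilde S_N|$ and $|\mathbb E\varphi(A,B)-\mathbb E\varphi(\tilde A,\tilde B)|$ are then at most $(8\|F\|_2+4)\varepsilon$. Since (7) holds for $\tilde F$, letting $\varepsilon\to0$ along a sequence proves it for $F$. ∎
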